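# Stale Statistics Cancel Generator Bias in Split Federated Learning up to a Sharp Recency Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smashed data generation trains the server of a split network on synthetic activations, drawn from label-wise Gaussians whose moments are running averages with recency weights $t^a$. Such a generator is both misspecified and stale. This paper shows that the two defects can cancel exactly. We study gradient flow on a ReLU network of any depth, near a nondegenerate local minimizer, with small generator mismatch and generation ratio. We prove that the predictor converges while the cut channels grow or shrink as powers of time. The running averages therefore keep a permanent lag, and the exponents adjust so that this lag offsets the mismatch. The exponents are bounded by half the graph distances from the cut to the inputs and outputs, which gives a sharp threshold $a_c$. For $a\le a_c$, the limit does not depend on $a$. For $a>a_c$, the squared weights grow linearly along a minimum-cost flow. When the server trains one weight per channel, we give a necessary and sufficient condition for the limit to be exactly the minimizer of the real-data loss. It holds for every $a\le a_c$, including cases in which fresh statistics provably miss that minimizer.**

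***Index Terms*—Split federated learning, smashed data generation, recency weighting, rescaling symmetry, minimum-cost flow**

## I. Introduction

Split federated learning (SFL) [2] divides a network at a cut layer. Devices run the first part and send its activations, called smashed data, to a server. When some devices are slow, the server can fill the gaps with synthetic activations. The SAGE mechanism of Xie *et al.* [1] draws them from one diagonal Gaussian per label. Its moments are averages over the whole training history, in which data received at time $t$ have weight $t^a$.

Three features make it hard to say what this procedure learns. (i) Misspecification: real activations are neither Gaussian nor uncorrelated. (ii) Staleness: the data in the averages have mean age $t/(a+2)$, which is unbounded. (iii) One-sided updates: generated samples train the server but not the clients. We ask which predictor such training converges to, and how the answer depends on $a$ and on the cut.

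Gaussian feature generation was used for classifier calibration in [3] and during federated training in [4]. The work closest to [1] is GAS [5], which introduced recency-weighted activation generation for asynchronous SFL. The guarantees in [1] and [5] contain a constant error term governed by gradient dissimilarity, as is usual for biased gradient methods [6]. Recent analyses of activation reuse [7] and bias compensation [8] also bound the effect of gradient errors. An exact limit for a shared head is found in [9], in a model with free features and no generator. These results do not identify the limit of training with generated activations.

A separate line of work studies the rescaling symmetry of ReLU networks. Gradient flow conserves the difference between the squared incoming and outgoing weights of each neuron [10]. Weight decay and finite steps break this law [11], and [12] describes its level sets on general graphs. For smooth activations, [13] exhibits gradient flows whose predictions converge while some weights grow like $t^{1/3}$. It is also known that learned features can adapt to a prescribed head [14]. These settings have no running statistics that feed the weight scale back into the gradient.

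That feedback determines the answer. Suppose the generator pushes the server to use a channel too weakly. The clients compensate by enlarging the channel. The stored moments then fall behind, so generated activations are too small, and the server's push weakens. The growth settles at the rate that removes the push, provided the network can sustain that rate. Our contributions are the following.

- We prove convergence of the predictor and identify its limit, the growth exponent of each cut channel, and the linear growth rate of each squared weight (Theorem 1).
- We derive a sharp recency threshold in terms of the generator mismatch and the position of the cut (Corollary 1).
- For servers with one trainable weight per channel, we characterize when the asymptotic bias is exactly zero (Theorem 2). For sufficiently small mismatch, this cancellation occurs at any generation ratio (Proposition 1).

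The results are local and concern the deterministic small-step limit with one server and synchronized clients. They do not cover degenerate minima or fixed-step stochastic training over an infinite horizon.

Section II sets up the model, and Section III states the convergence theorem. Section IV derives the threshold, Section V computes it in an example, and Section VI concludes.

## II. System Model and Learning Mechanism

### A. Split Network

Consider a feedforward network with positively homogeneous activations, such as ReLU or the identity. We represent it by a directed multigraph. Each hidden channel, meaning a neuron or a convolutional feature map, is a vertex. Each trainable scalar $w_e$ is an edge $e\in\mathcal E$. The inputs, the outputs, and the constant that feeds the biases are merged into one vertex $o$. Every channel lies on an input–output path, and hence on a directed cycle through $o$.

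Write $w=(u,v)$ for the client and server weights. The cut channels are $j=1,\dots,d$. Their incoming edges belong to the client and their outgoing edges to the server. Every other channel has all its edges on one side. A directed path between distinct cut channels must therefore pass through $o$. Using directed distance, define

$$n_j^+=\operatorname{dist}(o,j),\qquad n_j^-=\operatorname{dist}(j,o),\qquad \mathcal B=\prod_{j=1}^d\left[-\frac{n_j^-}{2},\frac{n_j^+}{2}\right].\tag{1}$$

For $S$ layers cut after layer $s$, we have $n_j^-=S-s$. We have $n_j^+=s$ if the client has no biases, and $n_j^+=1$ if the cut layer has them.

### B. Training with Smashed Data Generation

Let $F(w)$ be the expected loss on received data. Let $\mu(w)$ collect the label-wise first and second raw moments of all cut coordinates, and let $Y$ be their stored estimates. Let $G(w,Y)$ be the expected server loss on diagonal Gaussian samples with moments $Y$, under any fixed label distribution. It depends on $w$ only through $v$.

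Suppose there are $\varepsilon>0$ generated samples per received sample. The client descends $F$, and the server descends a multiple of $F+\varepsilon G$. This multiple and the two learning rates can be absorbed by rescaling $u$ and $v$ by constants. The recursion in [1, Lemma 1] is equivalent to averaging raw moments with weights $t^a$, where $a\ge0$. The small-step dynamics are thus

$$\dot w=-\nabla_w\big(F(w)+\varepsilon G(w,Y)\big),\qquad \dot Y=\frac kt\big(\mu(w)-Y\big),\qquad k=a+1.\tag{2}$$

### C. Problem Formulation

Fix a local minimizer $w^\circ$ of $F$ with no zero entry. In its orthant, use the coordinates $x_e=\log|w_e|$. For a vector $\psi$ indexed by channels, put $\psi_o=0$ and $(B\psi)_e=\psi_{\mathrm{head}(e)}-\psi_{\mathrm{tail}(e)}$. Let $D_\psi$ be the diagonal matrix with entry $\psi_j$ for each first moment of cut channel $j$ and $2\psi_j$ for each second moment. Homogeneity gives

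$$F(x+B\psi)=F(x),\quad \mu(x+B\psi)=\mathrm e^{D_\psi}\mu(x),\quad G(x+B\psi,\mathrm e^{D_\psi}Y)=G(x,Y).\tag{3}$$

Since $B$ is injective, there is a unique decomposition

$$x=x^\circ+\theta+B\psi,\qquad \theta\in\ker B^\top.$$

The predictor depends only on $\theta$, while $\mathrm e^{\psi_j}$ is the scale of channel $j$. We write $F(\theta)$ and $\mu(\theta)$ for the values at $x^\circ+\theta$, and set $\mu^\circ=\mu(0)$. Our problem is to find $\lim\theta(t)$ and to decide when it is zero.

Throughout, $|\cdot|$ is the Euclidean norm, $P$ is the orthogonal projection onto $\ker B^\top$, and $y_\pm=\max(\pm y,0)$. The outward normal cone of a convex set $\mathcal C$ at $g$ is $N_{\mathcal C}(g)$.

## III. Lag Mechanism and Convergence Analysis

### A. Lag Mechanism

A prime denotes differentiation with respect to $\tau=\log t$. Let $\chi$ be a running average of the log-scales of the cut channels, so that $\chi_j'=k(\psi_j-\chi_j)$. Define the lag $g$, the normalized moments $K$, and the state $z$ by

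$$g_j=\psi_j-\chi_j,\qquad K=\mathrm e^{-D_\chi}Y,\qquad z=(\theta,g,K).$$

Put $z^\circ=(0,0,\mu^\circ)$ and

$$\Gamma(z)=G(x^\circ+\theta,\mathrm e^{-D_g}K),\qquad L=F+\varepsilon\Gamma,\qquad R=-\nabla_g\Gamma.$$

We extend $R$ by zero to channels outside the cut. Finally, let $\ell_e=w_e^2/(2t)$ and $p_e=w_e\dot w_e$.

**Lemma 1.** *The vector $p$ is a function $p(z)$ of the state, and*

$$Pp=-\nabla_\theta L,\qquad B^\top p=\varepsilon R,\qquad R_j=\sum_{e\text{ leaving }j}w_e\frac{\partial G}{\partial w_e}.\tag{4}$$

*With $\bar K(\theta,g)=(I+D_g)^{-1}\mathrm e^{D_g}\mu(\theta)$, solutions of (2) satisfy*

$$x_e'=\frac{p_e}{2\ell_e},\qquad \ell'=p-\ell,\qquad g_j'=\psi_j'-kg_j,\qquad K'=k(I+D_g)(\bar K-K).\tag{5}$$

*Proof:* We have $p=-\nabla_x(F+\varepsilon G)$. By (3), this gradient is the same at $(x,Y)$ and at $(x^\circ+\theta,\mathrm e^{-D_g}K)$. Differentiating (3) in $\psi$ gives $B^\top\nabla_xF=0$ and $B^\top\nabla_xG=-R$. Since $G$ does not involve client weights, (4) follows. Equation (5) follows by differentiating the definitions and using $\chi'=kg$. ∎

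Thus $R_j$ measures how strongly generated data push the server to shrink the outgoing weights of channel $j$. We call $c=R(z^\circ)$ the *mismatch*. It vanishes if the generator reproduces the received data.

Call a state *steady* if $K=\bar K(\theta,g)$, and let $\Psi(\theta,g)$ be the value of $R$ there. At a steady state, the generator uses the current means of channel $j$ divided by $1+g_j$, and its second moments divided by $1+2g_j$. These are the running averages of a channel that scales as $t^{kg_j}$.

### B. Convergence Analysis

**Assumption 1.** (Smoothness) The maps $F,\mu$ are $C^3$ near $w^\circ$, and $G$ is $C^3$ near $(w^\circ,\mu^\circ)$.

**Assumption 2.** (Nondegeneracy) The Hessian $\nabla^2F(0)$ is positive definite on $\ker B^\top$, and $H=\nabla_g^2\Gamma(z^\circ)$ is positive definite.

The first condition says that rescalings are the only flat directions at $w^\circ$. The matrix $H$ equals $\operatorname{diag}(c)$ plus the Hessian of the generated loss with respect to per-channel gains.

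Fix $\nu,r_0>0$ such that both Hessians are at least $\nu I$, and the $C^3$ norms are bounded, within distance $r_0$ of the base points. Unless stated otherwise, constants depend only on these bounds, $\nu$, $r_0$, $|x^\circ|$, the graph, and the number of moments. In particular, they do not depend on $a$ or $\varepsilon$. The value of $C$ may change between lines, and $\asymp$ means equality up to such constants.

We first describe the weights of a network whose imbalance grows linearly in time.

**Lemma 2.** *Let $|\theta|,|\tilde\theta|\le1$.*

*(a) For each $t>0$ and each vector $\delta$ indexed by channels, exactly one $\psi$ gives $B^\top\ell=\delta$. Denote the resulting $\ell$ by $\Pi_t(\theta,\delta)$. Then*

$$\begin{aligned}|\Pi_t(\theta,\delta)|&\le C(|\delta|+1/t),\\ |\Pi_t(\theta,\delta)-\Pi_t(\tilde\theta,\tilde\delta)|&\le C|\delta-\tilde\delta|+C(|\tilde\delta|+1/t)|\theta-\tilde\theta|.\end{aligned}\tag{6}$$

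*(b) For fixed $(\theta,\delta)$, there is $q>0$ with $\Pi_t(\theta,\delta)=\Pi(\theta,\delta)+O(t^{-q})$. The limit $\Pi(\theta,\delta)$ minimizes $\sum_ef_e$ over flows $f\ge0$ with $B^\top f=\delta$.*

*(c) Suppose $\delta$ is supported on the cut, $\gamma\in\mathcal B$, and $\delta\in N_{\mathcal B}(\gamma)$. Then $\gamma$ extends to all channels so that $B\gamma\le1/2$, with equality on the support of $\Pi=\Pi(\theta,\delta)$. Moreover,*

$$\sum_{\text{client }e}\Pi_e=\sum_jn_j^+(\delta_j)_+,\qquad \sum_{\text{server }e}\Pi_e=\sum_jn_j^-(\delta_j)_-.\tag{7}$$

*Proof:* See Appendix A. ∎

For a closed convex set $\mathcal C\subseteq\mathbb R^d$ containing $0$, a *profile for $\mathcal C$* is a steady state $z$ satisfying

$$g\in\mathcal C,\qquad R(z)\in N_{\mathcal C}(g),\qquad p(z)=\Pi(\theta,\varepsilon R(z)).\tag{8}$$

**Lemma 3.** *Let $r>0$ be sufficiently small, and let $|c|$ and $\varepsilon$ be sufficiently small in terms of $r$. Each such $\mathcal C$ has exactly one profile with $|\theta|,|g|\le r$. It satisfies $|\theta|\le C\varepsilon$ and $|g|\le C(|c|+\varepsilon)$.*

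*Proof:* See Appendix B. ∎

We call this state *the* profile for $\mathcal C$. Training selects the profile for the box (1), scaled by $1/k$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $\sigma>0$ with the following property. Suppose that, for some $t_0\ge1$,*

$$|c|\le\sigma,\qquad \varepsilon(a+1)\le\sigma^2,\qquad |x(t_0)-x^\circ|+|Y(t_0)-\mu^\circ|\le\sigma.\tag{9}$$

*Let $z^*$ be the profile for $\mathcal B/k$, and put $R^*=R(z^*)$ and $\gamma=kg^*$. The solution of (2) exists for all $t\ge t_0$, and*

$$\theta\to\theta^*,\qquad R\to R^*,\qquad \frac{\psi_j}{\log t}\to\gamma_j\ \ (1\le j\le d),\qquad \frac{w_e^2}{2t}\to\Pi(\theta^*,\varepsilon R^*)_e.\tag{10}$$

*If $\gamma$ is interior to $\mathcal B$, then $\theta$ converges at a polynomial rate, and $\mathrm e^{\psi_j}t^{-\gamma_j}$ has a finite positive limit for each cut channel.*

*Proof:* See Appendix C. ∎

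Each cut channel therefore has one of two outcomes. Either its push is cancelled and $R_j^*=0$, or its exponent is pinned at $n_j^+/2$ or $-n_j^-/2$, according to the sign of $R_j^*$.

**Remark 1.** A warm start is not essential. Suppose ordinary training ($\varepsilon=0$) converges to $w^\circ$ from a given initialization, and the vector field is locally Lipschitz along that trajectory. Then $Y\to\mu^\circ$. By continuous dependence on a finite interval, the same initialization meets the last condition in (9) for all sufficiently small $\varepsilon$.

## IV. Recency Exponent, Cut Layer, and Exact Bias Cancellation

### A. The Recency Threshold

Let $z^\dagger$ be the profile for $\mathbb R^d$. It does not depend on $a$ and has $R(z^\dagger)=0$. Since $\partial_g\bar K(\theta,0)=0$, we have $\Psi(\theta,g)=c-Hg+O(|g|^2+|\theta|)$. Hence $g^\dagger=H^{-1}c+O(|c|^2+\varepsilon)$. Define

$$a_c+1=\min_j\min\left\{\frac{n_j^+}{2(g_j^\dagger)_+},\ \frac{n_j^-}{2(g_j^\dagger)_-}\right\},\tag{11}$$

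where division by zero gives $+\infty$.

**Corollary 1.** *Assume the hypotheses of Theorem 1. If $a\le a_c$, then $z^*=z^\dagger$, $R^*=0$, and $|w|^2=o(t)$. If $a>a_c$, then $R^*\ne0$ and $|w|^2/t$ tends to a positive constant.*

*Proof:* The inequality $a\le a_c$ says that $g^\dagger\in\mathcal B/k$. In that case $z^\dagger$ satisfies (8) for $\mathcal B/k$, so $z^*=z^\dagger$. Conversely, if $R^*=0$, then $z^*$ satisfies (8) for $\mathbb R^d$, so $g^\dagger=g^*\in\mathcal B/k$. The growth statements follow from (7) and (10). ∎

**Remark 2.** When $c\neq0$ and $\varepsilon$ is sufficiently small, (9) covers both sides of the threshold. Below it, $a$ changes the growth of the smashed data but has no effect on the limiting predictor. The weak dependence on $a$ reported in [1, Table VIII] agrees with this, although those experiments lie outside our hypotheses. For given $g^\dagger\ge0$, a bias-free client of depth $s$ has $a_c+1$ larger by a factor $s$ than a client with biases at the cut.

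### B. Exact Cancellation

Call the server *single-weight* if its only trainable edges are one edge from each cut channel to $o$. Examples are a scalar linear head without intercept, and per-channel gains followed by any frozen classifier. The client remains arbitrary. For such a server, (4) shows that $\nabla_xG$ equals $R_j$ on the edge leaving $j$ and vanishes elsewhere. Also, $B^\top\nabla_xF=0$ determines the server entries of $\nabla_xF$ from its client entries. Thus

$$|\theta|\asymp|\nabla F(\theta)|\asymp\sum_{\text{client }e}|p_e|.\tag{12}$$

Let $g^\circ$ be the small zero of $\Psi(0,\cdot)$. Let $g^\sharp$ be the small solution of

$$g_j\ge-\frac1{2k},\qquad \Psi_j(0,g)\le0,\qquad \Big(g_j+\frac1{2k}\Big)\Psi_j(0,g)=0\quad\text{for all }j.\tag{13}$$

Appendix B shows that both exist and are unique. Neither depends on $\varepsilon$.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and a single-weight server. Then $g^\dagger=g^\circ$ and*

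$$F(\theta^*)-F(0)\asymp\varepsilon^2|(R^*)_+|^2.\tag{14}$$

*The limit is exactly $\theta^*=0$ if and only if*

$$(a+1)\,g_j^\sharp\le n_j^+/2\quad\text{for every }j.\tag{15}$$

*This holds whenever $a\le a_c$. If $g^\circ\ge0$, it holds only then.*

*Proof:* At the steady state with $(\theta,g)=(0,g^\circ)$, both $R$ and $p$ vanish. This state is therefore $z^\dagger$. Equations (7), (8), and (12) give $|\theta^*|\asymp\varepsilon|(R^*)_+|$, which proves (14).

If $\theta^*=0$, then $R^*\le0$. Since $n_j^-=1$, the vector $g^*$ solves (13). Hence $g^\sharp=g^*$, and (15) holds.

Conversely, assume (15), and take the steady state with $(\theta,g)=(0,g^\sharp)$. It satisfies the first two conditions of (8) for $\mathcal B/k$, with $R\le0$. Both $p$ and $\Pi(0,\varepsilon R)$ vanish on client edges, the latter by (7). Both therefore equal $-\varepsilon R_j$ on the edge leaving $j$. So this state is $z^*$.

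For $a\le a_c$, Corollary 1 gives $\theta^*=\theta^\dagger=0$. If $g^\circ\ge0$, then $g^\sharp=g^\circ$, and (15) reduces to $a\le a_c$. ∎

The cancellation also occurs when generated samples make up most of the server's batch.

**Proposition 1.** *Let Assumptions 1 and 2 hold for a single-weight server, and fix any $\varepsilon>0$ and $a\ge0$. There is $\sigma_1>0$, depending also on $\varepsilon$ and $a$, such that $\theta\to0$ at a polynomial rate whenever $|c|$, $1/t_0$, and $|x(t_0)-x^\circ|+|Y(t_0)-\mu^\circ|$ are at most $\sigma_1$.*

*Proof:* See Appendix D. ∎

**Remark 3.** Staleness is what removes the bias. Replace the second equation of (2) by fresh statistics $Y=\mu(w)$, and suppose $c_j>0$ for some $j$. If $\theta\to0$, the time derivative of the sum of squared weights leaving $j$ tends to $-2\varepsilon c_j<0$. This is impossible for a nonnegative quantity.

**Remark 4.** An intended correction is cancelled in the same way as a modeling error. Suppose the generated labels are chosen to offset a small label skew in the received data. Under (15), a single-weight server still converges to the minimizer of the skewed loss $F$.

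## V. A Worked Example

Let $y=\pm1$ be equiprobable, with inputs $\phi_j=y+\zeta_j$ for $j=1,2$. The noise is independent of $y$ and centered, with unit variances and correlation $-\varrho<0$. The client multiplies each $\phi_j$ by a chain of $s$ weights. The server takes a weighted sum of the two channels, and the loss is half the squared error.

The optimal end-to-end gain of each channel is $\omega=1/(3-\varrho)$. The diagonal generator omits the noise correlation. At a steady state with gains $\omega_1,\omega_2$, its loss is

$$\frac12+\sum_j\frac{\omega_j^2}{1+2g_j}+\frac{\omega_1\omega_2}{(1+g_1)(1+g_2)}-\sum_j\frac{\omega_j}{1+g_j}.$$

Applying $\omega_j\partial/\partial\omega_j$ gives $\Psi_j$. We find

$$c_j=\varrho\omega^2,\qquad H=\omega^2\begin{pmatrix}2+\varrho&1\\1&2+\varrho\end{pmatrix}.$$

For fixed $s$, both assumptions therefore hold uniformly for small $\varrho$. By symmetry $g^\circ=(h,h)$, where $h>0$ solves

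$$\varrho=\frac{2h}{1+2h}+\frac h{1+h}.$$

Condition (15) reads $h\le s/(2a+2)$. Under (9), training thus converges to the least-squares predictor if and only if

$$\varrho\le\frac{s}{a+1+s}+\frac{s}{2a+2+s}.$$

With fresh statistics, Remark 3 rules out this convergence for every $\varrho>0$.

## VI. Conclusion

Near a nondegenerate minimizer, smashed data generation produces a convergent predictor with drifting channel scales. Polynomial recency weights turn this drift into a lag that offsets the generator's push on each channel. The position of the cut limits the attainable drift and fixes a sharp threshold on the recency exponent. For single-weight servers, the asymptotic bias below this threshold is zero. Large mismatch, degenerate minima, and the effect of stochastic gradient noise on the drift remain open.

## Appendix

### A. Proof of Lemma 2

*(a)* Existence and uniqueness are also proved in [12, Theorem 1]. The function $\frac12\sum_e\ell_e-\delta\cdot\psi$ is strictly convex in $\psi$, with gradient $B^\top\ell-\delta$. It is coercive because summing along a path to or from $o$ gives

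$$\max_e(B\psi)_e\ge\|\psi\|_\infty/|\mathcal E|.\tag{16}$$

It therefore has a unique critical point, which is smooth in $(\theta,\delta)$.

Let $\Lambda=\operatorname{diag}(\ell)$ and $J=\Lambda B(B^\top\Lambda B)^{-1}$. From $d\ell=2\Lambda(d\theta+B\,d\psi)$ and $B^\top d\ell=d\delta$, we obtain

$$d\ell=J\,d\delta+2(I-JB^\top)\Lambda\,d\theta.$$

The vector $J\delta$ is the electrical flow with conductances $\ell$ and demands $\delta$. It follows potential differences and is therefore acyclic. Decomposing it into paths gives the classical bound $\|J\delta\|_\infty\le\|\delta\|_1$. Hence $|d\ell|\le C(|d\delta|+|\ell||d\theta|)$. Since $\Pi_t(\theta,0)=\Pi_1(\theta,0)/t$, integrating first in $\delta$ and then in $\theta$ proves (6).

*(b)* This is an instance of exponential-penalty asymptotics [16], and we give a direct proof. Consider the dual linear programs

$$\min\Big\{\tfrac12\sum_ef_e:\ f\ge0,\ B^\top f=\delta\Big\},\qquad \max\{\delta\cdot\eta:\ B\eta\le\tfrac12\}.$$

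Both are feasible. The Goldman–Tucker theorem [17] then provides a strictly complementary optimal pair, so $f_e>0$ exactly when $(B\eta)_e=1/2$. Let $\mathcal S$ be this set of edges. The function

$$\psi\mapsto\sum_{e\in\mathcal S}\Big[\tfrac14\mathrm e^{2(x^\circ+\theta+B\psi)_e}-f_e(B\psi)_e\Big]$$

is coercive in $(B\psi)_{\mathcal S}$, so it has a minimizer $\hat\psi$. Put $\Pi_e=\frac12\mathrm e^{2(x^\circ+\theta+B\hat\psi)_e}$ on $\mathcal S$, and $\Pi_e=0$ elsewhere. Stationarity gives $B^\top\Pi=\delta$, and complementary slackness shows that $\Pi$ is optimal.

The vector $\hat\ell$ obtained from $\psi=\hat\psi+\eta\log t$ equals $\Pi$ on $\mathcal S$ and is $O(t^{-q})$ elsewhere, for some $q>0$. Since $\hat\ell=\Pi_t(\theta,B^\top\hat\ell)$, inequality (6) gives $\Pi_t(\theta,\delta)=\Pi+O(t^{-q})$. The bounds (6) pass to $\Pi$ with $1/t$ replaced by zero.

*(c)* Put $\gamma_o=0$, and define

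$$\gamma_i=\min_{j\in\{o,1,\dots,d\}}\big(\gamma_j+\tfrac12\operatorname{dist}(j,i)\big).$$

This agrees with the given values because $\gamma\in\mathcal B$ and $\operatorname{dist}(j,i)=n_j^-+n_i^+$ for distinct cut channels. The triangle inequality gives $B\gamma\le1/2$. Every dual feasible $\eta$ restricts to a point of $\mathcal B$, so $\delta\in N_{\mathcal B}(\gamma)$ makes $\gamma$ dual optimal. Complementary slackness gives equality on the support of $\Pi$.

If a cut channel $j$ has positive inflow, tracing the support backwards reaches $o$ and shows $\gamma_j>0$. Positive outflow similarly gives $\gamma_j<0$. The inflow and outflow at $j$ are therefore $(\delta_j)_+$ and $(\delta_j)_-$. Conservation at the other channels yields

$$\tfrac12\sum_{\text{client }e}\Pi_e=\sum_{\text{client }e}\Pi_e(B\gamma)_e=\sum_j\gamma_j(\delta_j)_+=\tfrac12\sum_jn_j^+(\delta_j)_+.$$

The server identity is proved in the same way. ∎

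### B. Proof of Lemma 3

The derivative of $\mathrm e^y/(1+y)$ vanishes at $y=0$. Hence $\partial_g\bar K=O(r)$ on $|\theta|,|g|\le r$, and $-\partial_g\Psi=\nabla_g^2\Gamma+O(r)$. For small $r$, the map $-\Psi(\theta,\cdot)$ is therefore $(\nu/2)$-strongly monotone.

A continuous strongly monotone variational inequality on a nonempty compact convex set has exactly one solution [18]. So there is a unique $g(\theta)\in\mathcal C_r=\mathcal C\cap\{|g|\le r\}$ with $\Psi(\theta,g(\theta))\in N_{\mathcal C_r}(g(\theta))$. Testing two solutions against each other, and testing one against $0$, gives

$$|g(\theta)-g(\tilde\theta)|\le C|\theta-\tilde\theta|,\qquad |g(\theta)|\le C(|c|+|\theta|).$$

When the last bound is below $r$, the normal cones of $\mathcal C_r$ and $\mathcal C$ agree at $g(\theta)$. Taking $\theta=0$ produces $g^\circ$ and $g^\sharp$.

The two sides of the last equation in (8) have the same image under $B^\top$. That equation is thus equivalent to its projection

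$$\nabla F(\theta)=-\varepsilon\nabla_\theta\Gamma(z)-P\,\Pi\big(\theta,\varepsilon\Psi(\theta,g)\big).\tag{17}$$

By (6), the right side is $O(\varepsilon)$. Every profile therefore has $|\theta|\le C\varepsilon$ and $g=g(\theta)$. After substituting $g=g(\theta)$, the right side also has Lipschitz constant $O(\varepsilon)$. The map $\nabla F$ has a $(1/\nu)$-Lipschitz inverse near zero. Thus (17) is a contraction equation on a ball of radius $C\varepsilon$ and has exactly one solution. ∎

### C. Proof of Theorem 1

We construct a Lyapunov function in self-similar variables, following the general strategy that Giga and Kohn [15] used for blow-up problems.

*Step 1: An energy identity.* Let $z$ and a steady state $\hat z$ lie in $Z=\{|z-z^\circ|\le r\}$. Hats denote values at $\hat z$. Put

$$\alpha=|\theta-\hat\theta|,\quad \beta=|g-\hat g|,\quad \xi=|K-\hat K|,\quad M^2=\alpha^2+\varepsilon(\beta^2+\xi^2).$$

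For a constant $A\ge1$, define

$$E=L(z)-L(\hat z)-\nabla L(\hat z)\cdot(z-\hat z)+\tfrac12\varepsilon A\xi^2.$$

Taylor's formula gives

$$2E\ge\nu\alpha^2+\varepsilon\big[\nu\beta^2+A\xi^2-C(\alpha+\xi)(\alpha+\beta+\xi)\big].$$

Thus $E\asymp M^2$ when $A$ is large and $\varepsilon$ is small.

By (4) and (5), every state $\tilde z$ satisfies

$$\nabla L(\tilde z)\cdot z'=-p(\tilde z)\cdot x'+\varepsilon kR(\tilde z)\cdot g+\varepsilon\nabla_K\Gamma(\tilde z)\cdot K'.$$

Let $\hat\gamma$ be any extension of $k\hat g$ to all channels. Then $\varepsilon k(R-\hat R)\cdot\hat g=(p-\hat p)\cdot B\hat\gamma$. Subtracting the cases $\tilde z=z$ and $\tilde z=\hat z$ gives

$$E'=-(p-\hat p)\cdot(x'-B\hat\gamma)+\varepsilon kQ,\tag{18}$$

where

$$Q=(R-\hat R)\cdot(g-\hat g)+\big[\nabla_K\Gamma(z)-\nabla_K\Gamma(\hat z)+A(K-\hat K)\big]\cdot K'/k.$$

The first term of $Q$ is at most $-\nu\beta^2+C\beta(\alpha+\xi)$. Since $\hat z$ is steady and $\partial_g\bar K=O(r)$, equation (5) gives

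$$|K'/k+K-\hat K|\le C(\alpha+r\beta+r\xi).$$

With $C$ independent of $A$ and $r$, it follows that

$$Q\le-\nu\beta^2-A\xi^2+C\xi(\beta+\xi)+CA(\alpha+\beta+\xi)(\alpha+r\beta+r\xi).$$

Fix $A$ large and then $r$ small. Young's inequality yields

$$Q\le C\alpha^2-\tfrac\nu4(\beta^2+\xi^2).\tag{19}$$

The constant $\sigma$ is chosen last. Note that (9) implies $\varepsilon\le\sigma^2$.

*Step 2: The initial interval.* Put $t_1=t_0+\sigma/\varepsilon$. While $(x,Y)$ is within $r$ of $(x^\circ,\mu^\circ)$, we have $\dot x_e=p_e/w_e^2$, $w_e^2\asymp1$, and $p=-\nabla F+O(\varepsilon)$. Hence $\dot F\le-C^{-1}(F-F(0))+C\varepsilon^2$, and

$$|\theta|+|\dot x|\le C\sigma\mathrm e^{-(t-t_0)/C}+C\varepsilon.$$

Integration gives $|x-x^\circ|\le C\sigma$ for $t\le t_1$. Since $Y$ is an average of $Y(t_0)$ and later values of $\mu$, also $|Y-\mu^\circ|\le C\sigma$. The solution therefore stays in this neighborhood until $t_1$.

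Initialize the auxiliary variable by $\chi_j(t_1)=\psi_j(t_1)$. At time $t_1$,

$$|\theta|\le C\varepsilon,\qquad g=0,\qquad |K-\mu^\circ|\le C\sigma,\qquad |\ell|\le C\varepsilon/\sigma.\tag{20}$$

*Step 3: The state stays in $Z$.* While $t\ge t_1$ and $z\in Z$, the equation $(B^\top\ell)'=\varepsilon R-B^\top\ell$ gives $|B^\top\ell|\le C\varepsilon/\sigma$. Since $\ell=\Pi_t(\theta,B^\top\ell)$, inequalities (6) and (9) imply

$$|\ell|\le C\varepsilon/\sigma\le\frac1{2k}.\tag{21}$$

Apply Step 1 with $\hat z=z^\circ$ and $\hat\gamma=0$, so that $|\hat p|\le C\varepsilon$. Define $E_0=E-\hat p\cdot\theta-\varepsilon c\cdot g$. Then $|E_0-E|\le C\sigma\sqrt\varepsilon M$, and hence

$$C^{-1}M^2-C\sigma^2\varepsilon\le E_0\le C(M^2+\sigma^2\varepsilon).$$

Because $\hat p\cdot x'=\hat p\cdot\theta'+\varepsilon c\cdot(g'+kg)$, identity (18) becomes

$$E_0'=-\sum_e\frac{p_e^2}{2\ell_e}+\varepsilon k\,c\cdot g+\varepsilon kQ.$$

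By (21), the sum is at least $k|p|^2$. By (4), $|p|\ge\nu|\theta|-C\varepsilon$. Together with (19), these give

$$E_0'\le k(-C^{-1}M^2+C\sigma^2\varepsilon)\le k(-C^{-1}E_0+C\sigma^2\varepsilon).$$

By (20), $E_0(t_1)\le C\sigma^2\varepsilon$. Thus $M^2\le C\sigma^2\varepsilon$ and $|z-z^\circ|\le C\sigma<r$ thereafter, so $z$ never leaves $Z$. By (16) and (21), $\psi$ is bounded on bounded time intervals. The solution therefore exists for all time.

*Step 4: The Lyapunov function.* Now take $\hat z=z^*$, and write $\ell^*=p(z^*)=\Pi(\theta^*,\varepsilon R^*)$. Extend $\gamma$ by Lemma 2(c), and put $b_e=\frac12-(B\gamma)_e$. Then $b_e\ge0$ and $b_e\ell_e^*=0$. Define

$$\Phi=\sum_e\left[\frac12\Big(\ell_e-\ell_e^*-\ell_e^*\log\frac{\ell_e}{\ell_e^*}\Big)+b_e\ell_e\right]\ge0,$$

where the logarithmic term is zero if $\ell_e^*=0$. Since $x_e'-(B\gamma)_e=\ell_e'/(2\ell_e)+b_e$ and $p=\ell+\ell'$, expansion gives

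$$(p-\ell^*)\cdot(x'-B\gamma)=\sum_e\frac{(\ell_e')^2}{2\ell_e}+b\cdot\ell+\Phi'.$$

By (18) and (21),

$$(E+\Phi)'\le-k|\ell'|^2-b\cdot\ell+\varepsilon kQ.\tag{22}$$

We next show that $|\ell'|$ controls $\alpha$. Let $\rho(t)=|\Pi_t(\theta^*,\varepsilon R^*)-\ell^*|$, which is $O(t^{-q})$ by Lemma 2(b). Since $B^\top\ell=\varepsilon R-B^\top\ell'$, inequality (6) gives

$$|\ell-\ell^*|\le C|\ell'|+C\varepsilon(\alpha+\beta+\xi)+C\alpha/t+\rho.$$

By (4),

$$\nu\alpha\le|\nabla F(\theta)-\nabla F(\theta^*)|\le|\ell'|+|\ell-\ell^*|+C\varepsilon(\alpha+\beta+\xi).$$

Both $\varepsilon$ and $1/t$ are at most $\sigma$, so the terms in $\alpha$ on the right can be absorbed. This leaves $\alpha\le C(|\ell'|+\varepsilon\beta+\varepsilon\xi+\rho)$. Substituting into (22), and using (19) and $E\asymp M^2$, we obtain

$$(E+\Phi)'\le-C^{-1}kE-b\cdot\ell+Ck\rho^2.\tag{23}$$

*Step 5: Convergence.* The function $\rho^2$ is integrable in $\tau$. By (23), $\Phi$ is bounded and $\int E\,d\tau<\infty$. Boundedness of $\Phi$ keeps $\ell_e$ away from zero whenever $\ell_e^*>0$. Moreover,

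$$-(p_e-\ell_e^*)x_e'\le\frac{(\ell_e^*)^2}{8\ell_e},$$

so (18) shows that $E'$ is bounded above. A nonnegative integrable function whose derivative is bounded above tends to zero. Hence $z\to z^*$.

It follows that $p\to\ell^*$, and $\ell'=p-\ell$ gives $\ell\to\ell^*$. Also $\chi_j'=kg_j\to\gamma_j$ and $\psi_j=\chi_j+g_j$. This proves (10).

If $\gamma$ is interior to $\mathcal B$, then $R^*=0$ and $\ell^*=0$. Extend a slightly dilated copy of $\gamma$ and scale it back. This gives an extension with every $b_e>0$, for which $b\cdot\ell$ dominates a positive multiple of $\Phi$. By (23), $E+\Phi$ decays exponentially in $\tau$. Thus $z-z^*$ decays polynomially in $t$, and $\psi_j-\gamma_j\tau$ converges. ∎

### D. Proof of Proposition 1

Here constants may depend on $\varepsilon$ and $a$. Let $\hat z$ be the steady state with $(\hat\theta,\hat g)=(0,g^\circ)$. Then $\hat p=0$ and $|\hat z-z^\circ|\le C\sigma_1$. Relations (18) and (19) did not use smallness of $\varepsilon$, so they still apply.

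Let $\theta_v$ collect the server entries of $\theta$. For a single-weight server, (3) gives $\Gamma(\theta,g,K)=\Gamma(0,g-\theta_v,K)$. Taylor's formula in the variables $(\theta,g-\theta_v,K)$ then gives $E\asymp|z-\hat z|^2$ for large $A$ and every fixed $\varepsilon$.

Extend $kg^\circ$ by zero to obtain $\hat\gamma$. For small $\sigma_1$, we have $|(B\hat\gamma)_e|\le1/4$. Put $V=E+\frac14\sum_e\ell_e$. Using (18), $\ell'=p-\ell$, and $|p_e|/2\le p_e^2/(3\ell_e)+3\ell_e/16$, we get

$$V'\le-\sum_e\left(\frac{p_e^2}{6\ell_e}+\frac{\ell_e}{16}\right)+\varepsilon kQ.$$

We have $\ell_e\le4V$, and (12) gives $|\theta|\le C|p|$. While $V$ is below a small constant, $z$ lies in $Z$ and (19) yields $V'\le-V/C$. With $\chi_j(t_0)=\psi_j(t_0)$, we have $V(t_0)\le C\sigma_1$. Thus $V$ stays small, the solution is global by (16), and $V=O(t^{-1/C})$. ∎
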